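# Block Dithering: The Trade-off between Mean and Distribution Estimation from Numerical Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Local Differential Privacy (LDP), a numerical value is usually reported once, and the same report is used to estimate both the mean and the distribution. We prove that no mechanism is optimal for both tasks, at any privacy budget $\epsilon$, and we determine the trade-off up to constants that depend only on $\epsilon$.

Let $V^*$ be the smallest worst-case noise variance of an unbiased mechanism. With $n$ clients and variance at most $V^*+\delta$, the optimal Wasserstein error has order
$$
n^{-1/3}\quad\text{for }\delta\le n^{-2/3},\qquad\qquad \frac{\log(2+n\delta^{3/2})}{\delta^{1/4}\sqrt n}\quad\text{for }n^{-2/3}\le\delta\le1 .
$$
Restricting the mechanism to $N$ outputs adds a term of order $1/N$. The displayed lower bound holds for fully interactive protocols, and also for biased mean estimators when $\delta\ge n^{-1/3}$. The upper bound uses **block dithering**, a way of drawing the coins of stochastic rounding. It also lets a one-bit mean mechanism recover the whole distribution with error $O(\log n/\sqrt n)$, without changing the law of its reports.

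## 1 Introduction

Services collect numerical measurements from personal devices, and many of these measurements are sensitive. In Local Differential Privacy (LDP) [17], each client randomizes its value before the server sees it. The model is deployed in browsers and operating systems [9, 12]. Every report consumes privacy budget, so a server wants to learn several statistics from a single report.

Numerical LDP mechanisms have been developed along two lines. The first minimizes the worst-case noise variance of an unbiased report, which governs the error of the mean [10, 24, 26]. The second reconstructs the distribution, usually in Wasserstein distance [19, 25].

The N-output mechanism of Baek and Chung [1] brings the two lines together. They minimize the variance over mechanisms with $N$ outputs and then reconstruct the distribution from the same reports. In their experiments, the mechanism tuned for the mean is usually also the best for the distribution, provided that $N$ is large enough.

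This raises a basic question. Can one mechanism be optimal for both tasks, and if not, how much accuracy in the mean must be given up? The optimal variance has since been certified numerically [2] and found in closed form for $\epsilon\le0.712$ [23]. The optimal rate for the distribution function alone is also known [20]. None of these results constrains the two errors together. We answer the question for every $\epsilon>0$.

This paper makes the following contributions:

- **A tight trade-off.** We determine the optimal Wasserstein error as a joint function of the number of clients, the excess variance and the number of outputs (Theorem 1). Exact optimality for the mean forces the error $n^{-1/3}$, whereas a constant excess permits $\log n/\sqrt n$.
- **Block dithering.** We give a mechanism whose error scales as $\delta^{-1/4}$ in the excess variance $\delta$. Assigning a $\delta$ fraction of the clients to a separate distribution protocol gives only $\delta^{-1/2}$.
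- **A rigidity theorem.** In every nearly optimal mean mechanism, a typical output reveals little more than a noisy answer to an interval query. We prove this with error $O(\sqrt\delta)$, without needing a formula for the optimal mechanism.
- **Interaction and bias.** The lower bound covers adaptive and repeated queries. For $\delta\ge n^{-1/3}$ it covers every estimator of the mean.

## 2 Related Work

### 2.1 LDP for mean estimation

Duchi's mechanism [10] has two outputs, the Three-output mechanism [26] has three, and the Piecewise Mechanism (PM) [24] has a continuous range. The mechanisms of [1, 7] round the input at random to a finite set of knots and then apply an optimized channel. Asi, Feldman and Talwar [3] found the optimal unbiased mechanism on the sphere.

On the interval, Baek, Kim and Chung [2] bound $V^*$ from both sides by cone programs. Park, Yoon and Lee [23] determine $V^*$ for $\epsilon\le0.712$. Their converse uses an explicit prior, consisting of a density and two endpoint atoms, and a dual inequality of the form (9) below. We prove that such a certificate exists for every $\epsilon$, and we use it to describe all *nearly* optimal mechanisms. The role of two-valued likelihood patterns goes back to Kairouz, Oh and Viswanath [16].

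### 2.2 LDP for distribution estimation

The Square Wave (SW) mechanism [19] raises the output density on a window around the input. Inverting it is a uniform deconvolution problem, for which cube-root rates are classical [14]. Random threshold queries also lead to cube-root rates [21].

Hierarchical and wavelet protocols [8, 25] come within logarithmic factors of $n^{-1/2}$. Liu, Chang and Hu [20] prove that the minimax integrated squared error of the distribution function has order $(\log n)^2/n$ over smooth density classes. These results place no constraint on the accuracy of the mean.

We borrow the dyadic decomposition from the hierarchical protocols. Our lower bound uses the van Trees method [13] and the idea of a Fisher information budget [4] shared among scales [20]. The new step is to show that accuracy for the mean shrinks the budget at fine scales from a constant to $O(\sqrt\delta)$.

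## 3 Preliminaries

### 3.1 Local Differential Privacy

Let $\mathcal X=[-1,1]$ and $\lambda=e^\epsilon>1$. The letters $c$ and $C$ denote positive constants that depend only on $\epsilon$. We write $|\nu|$ for the mass of a measure and $|A|$ for the Lebesgue measure of a set.

**Definition 1.** A mechanism is a Markov kernel $Q$ from $\mathcal X$ to a standard Borel space $\Omega$. It is $\epsilon$-LDP if $Q_x(S)\le\lambda Q_{x'}(S)$ for all inputs $x,x'$ and events $S$. It is an *$N$-output mechanism* if $\Omega$ has at most $N$ elements.

A random seed shared with the server counts as part of the output.

The *envelope* of $Q$ is the largest measure $\nu$ lying below every $Q_x$. Each $Q_x/\lambda$ is such a lower bound, so
$$
Q_x(dz)=w_z(x)\,\nu(dz),\qquad 1\le w_z(x)\le\lambda,\qquad|\nu|\le1, \tag{1}
$$
with $w$ jointly measurable. We call the function $w_z$ the *pattern* of the output $z$.

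In a *protocol*, the server may query the clients adaptively and repeatedly. Each message depends on its sender's value, its sender's private coins and the transcript so far. The final transcript $Z$ includes the server's randomness. The protocol is $\epsilon$-LDP if changing one value changes the probability of any event for $Z$ by a factor of at most $\lambda$.

Each message involves only one client. Hence independent values remain conditionally independent given $Z$, a standard property of such protocols [11, 15].

### 3.2 Mean and distribution estimation under LDP

A *decoder* is a function $y:\Omega\to\mathbb R$, not necessarily injective. A mechanism with its decoder is *unbiased* if $\mathbb E_xy=x$ for all $x$. Its *worst-case noise variance* is $\sup_x\mathbb E_x(y-x)^2$. Let $V^*$ be the infimum of this quantity over unbiased $\epsilon$-LDP mechanisms.

As in [1, 2, 23], the target of mean estimation is the average $\bar x$ of the clients' actual values. An estimator $\hat x(Z)$ has *excess at most $\delta$* if
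$$
\mathbb E(\hat x-\bar x)^2\le (V^*+\delta)/n\qquad\text{for every }(x_1,\dots,x_n)\in\mathcal X^n .
$$
It is unbiased if $\mathbb E\hat x=\bar x$ for every such input. Averaging the decoded reports of an unbiased mechanism with variance at most $V^*+\delta$ gives an estimator with both properties.

For distribution estimation, the values are drawn independently from a distribution $P$ on $\mathcal X$. The *distribution risk* of a protocol is
$$
\inf_{\hat P}\sup_P\ \mathbb E\,W(\hat P(Z),P),\qquad W(\hat P,P)=\int_{-1}^1|F_{\hat P}-F_P|\,dx,
$$
where $F$ denotes the distribution function. The distribution risk of a mechanism is that of the protocol in which every client applies it once.

## 4 Block-Dithering Mechanism

This section states the main theorem and proves its upper bounds. We first put a variance-optimal mechanism in a convenient form. We then add block dithering, and finally reduce the number of outputs.

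### 4.1 Problem definition

We seek the smallest distribution risk compatible with a given excess. Define
$$
\delta_n=\max\{\delta,n^{-2/3}\},\qquad \rho(n,\delta)=\frac{\log(2+n\delta_n^{3/2})}{\delta_n^{1/4}\sqrt n}. \tag{2}
$$

**Theorem 1.** *For every $\epsilon>0$ there are $c,C>0$ such that the following hold for all $n\ge1$ and $\delta\in[0,1]$.*

1. *Some unbiased $\epsilon$-LDP mechanism has worst-case noise variance at most $V^*+\delta$ and distribution risk at most $C\rho(n,\delta)$.*
2. *Every $\epsilon$-LDP protocol with an unbiased mean estimator of excess at most $\delta$ has distribution risk at least $c\rho(n,\delta)$. If $\delta\ge n^{-1/3}$, the estimator need not be unbiased.*
3. *Consider unbiased $\epsilon$-LDP $N$-output mechanisms with worst-case noise variance at most $V^*+\delta$. If $N\sqrt\delta\ge C$, their optimal distribution risk lies between $c(\rho(n,\delta)+1/N)$ and $C(\rho(n,\delta)+1/N)$. If $N\sqrt\delta<c$, there are no such mechanisms.*

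**Challenges.** The excess is measured from the exact optimum, and no formula for $V^*$ is available for general $\epsilon$. Losing a constant factor in the variance would therefore destroy either bound. Both proofs work with the optimal mechanism implicitly.

### 4.2 Problem formulation

Let $\nu$ be a measure on $\mathbb R$ with a finite second moment and $1/\lambda\le|\nu|\le1$. Let $\mathcal K(\nu)$ be the set of probability measures between $\nu$ and $\lambda\nu$. Put $\psi(t)=\min\{t,\lambda t\}$ and
$$
f(\nu;x,\gamma)=\gamma+\int\psi\big((y-x)^2-\gamma\big)\,\nu(dy).
$$
For $x\in\mathbb R$, the least squared error available in $\mathcal K(\nu)$ is
$$
m_\nu(x):=\min_{Q\in\mathcal K(\nu)}\int(y-x)^2\,dQ=\sup_{\gamma\ge0}f(\nu;x,\gamma). \tag{3}
$$
Indeed, $\int(y-x)^2dQ=\gamma+\int((y-x)^2-\gamma)\,dQ\ge f(\nu;x,\gamma)$. Equality in (3) follows by giving weight $\lambda$ to the points nearest to $x$ and weight $1$ to the rest.

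By (3), $m_\nu(x)$ is convex in $\nu$, and $m_\nu(x)-x^2$ is concave in $x$. Consider the convex program
$$
\begin{aligned}
\text{Minimize}\quad&v\quad\text{over } v,\ \nu\text{ and }Q_+,Q_-\in\mathcal K(\nu)\\
\text{subject to}\quad&m_\nu(x)\le v\quad\text{for all }x\in\mathcal X,\\
&\textstyle\int(y\mp1)^2\,dQ_\pm\le v,\qquad\pm\int y\,dQ_\pm\ge1 .
\end{aligned} \tag{4}
$$

**Proposition 1.** *Program (4) has value $V^*$, attained at some $\nu^*$. Let $s=(1-|\nu^*|)/(\lambda-1)$. Then $0<s<|\nu^*|$. Let $q$ be the nondecreasing map that carries Lebesgue measure on $(0,|\nu^*|)$ to $\nu^*$. There is a strictly increasing $u:\mathcal X\to[0,|\nu^*|-s]$ such that the mechanism reporting $U$ with density*
$$
1+(\lambda-1)\mathbb 1_{[u(x),\,u(x)+s)}\quad\text{on }(0,|\nu^*|), \tag{5}
$$
*with decoder $q$, is unbiased and has worst-case noise variance $V^*$.*

*Proof.* See Appendix B.1. ∎

We call (5) the *window mechanism*. It is $\epsilon$-LDP because its density takes only the values $1$ and $\lambda$. Its reports can answer threshold queries at any chosen resolution.

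**Proposition 2.** *Let $x_j=-1+2j/M$ for $0\le j\le M$. There are statistics $T_1,\dots,T_M$ of $U$ such that*
$$
\mathbb 1[x\ge x_j]\le\mathbb E_xT_j\le\mathbb 1[x>x_{j-1}]\qquad\text{for all }x, \tag{6}
$$
*and $\sigma_j^2=\sup_x\mathbb E_xT_j^2$ satisfies $\frac2M\sum_j\sigma_j\le C\sqrt M$.*

*Proof.* See Appendix B.2. ∎

### 4.3 Block dithering

Take knots $-1=x_0<\dots<x_M=1$ with gaps $\Delta_j=x_j-x_{j-1}$, an $\epsilon$-LDP channel defined on the knots, and a depth $J\ge1$.

**Seed.** Independently for each client, draw a level $\ell$ uniformly from $\{0,\dots,J\}$. Then draw independent uniform dithers $D_1,\dots,D_{2^\ell}\in(0,1)$. The server knows the seed.

**Client.** If $x\in(x_{j-1},x_j]$, let $\xi=(x-x_{j-1})/\Delta_j$ and $k=\lceil2^\ell\xi\rceil$. Round $x$ up to $x_j$ if $D_k<\xi$, and down to $x_{j-1}$ otherwise. The input $-1$ stays at $x_0$. Apply the channel to the resulting knot.

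For every seed the report is $\epsilon$-LDP. Averaged over the seed, $x$ is rounded up with probability $\xi$, exactly as in ordinary stochastic rounding. So an unbiased channel stays unbiased, and its worst-case noise variance grows by at most $\max_j\Delta_j^2/4$.

The gain comes from the server's view. A report is correlated only with the dither of the block containing $\xi$, and this correlation locates the input inside its cell.

**Lemma 2.** *Suppose that statistics $T_j$ of the channel output satisfy $\mathbb E_{x_i}T_j=\mathbb 1[i\ge j]$ and $\mathbb E_{x_i}T_j^2\le\sigma_j^2$ for all $i$ and $j$. Then block dithering has distribution risk at most*
$$
2^{-J}\max_j\Delta_j+\frac{\pi(J+1)}{\sqrt n}\sum_{j=1}^M\Delta_j\sigma_j . \tag{7}
$$

*Proof.* See Appendix B.3. ∎

### 4.4 Finitely many outputs

Spectral sparsification removes both the shared seed and the continuous output.

**Lemma 3.** *Let $(Q,y)$ be an $\epsilon$-LDP mechanism with finite second moments, restricted to $K+1$ inputs, where $K\ge1$. There is an $\epsilon$-LDP mechanism on these inputs with $O(K)$ outputs and the following properties.*

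1. *Its decoded report has the same mean and variance as before at each input.*
2. *For every statistic $S$ of the old output with second moments at most $\sigma^2$, some statistic of the new output has the same means and has second moments at most $2\lambda\sigma^2$.*

*Proof.* See Appendix B.4. ∎

### 4.5 Analysis

**Proof of Theorem 1(1).** Suppose first that $\delta\ge n^{-2/3}$. Apply block dithering to the window mechanism, with $M=\lceil\delta^{-1/2}\rceil$ equal cells and $J=\lceil\log_2(1+n\delta^{3/2})\rceil$. The variance is at most $V^*+M^{-2}\le V^*+\delta$. By Proposition 2 and (7), the distribution risk is at most
$$
\frac{2\sqrt\delta}{\sqrt{n\delta^{3/2}}}+\frac{C(J+1)}{\delta^{1/4}\sqrt n}\le C\rho(n,\delta).
$$

If $\delta<n^{-2/3}$, use the window mechanism without rounding and take $M=\lceil n^{1/3}\rceil$. On the $j$-th cell, estimate $F_P$ by one minus the average of $T_j$. By (6), the bias there is at most the $P$-mass of the cell. The expected integrated error is therefore at most $2/M+C\sqrt{M/n}\le Cn^{-1/3}$. Clipping to $[0,1]$ and rearranging increasingly give a distribution function without increasing this error. ∎

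**Upper bound in Theorem 1(3).** Take the mechanism just constructed, with excess $\delta/2$. Restrict it to $K+1$ equally spaced inputs and apply Lemma 3. When $N\sqrt\delta\ge C$, we can choose $K\ge\max\{cN,\sqrt{2/\delta}\}$ so that there are at most $N$ outputs.

Extend the mechanism to $\mathcal X$ by private stochastic rounding. This adds at most $K^{-2}\le\delta/2$ to the variance and moves the input distribution by at most $2/K$ in $W$.

Both estimators above average fixed statistics of the reports, and their analyses use only means and bounds on second moments. Lemma 3 therefore changes their risk bounds by a factor of at most $\sqrt{2\lambda}$. The total risk is at most $C(\rho(n,\delta)+1/N)$. ∎

**Upgrading existing mechanisms.** Lemma 2 applies to every piecewise linear mechanism whose output distributions at the knots are linearly independent. For example, let the channel be $N$-ary randomized response on $N$ knots. This includes Duchi's mechanism and the analytical mechanism of [1] for even $N$. With $p=1/(\lambda+N-1)$ and reported index $Y\in\{0,\dots,N-1\}$, take
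$$
T_j=\frac{\mathbb 1[Y\ge j]-(N-j)p}{(\lambda-1)p}.
$$
Then (7) is at most
$$
2^{1-J}+\frac{2\pi(J+1)(\lambda+N-1)}{(\lambda-1)\sqrt n}.
$$
A shared seed thus gives error $O(\log n/\sqrt n)$ even for $N=2$. The report length, the report distribution and the mean estimator are unchanged.

**Communication.** Under (5), the law of $U\bmod s$ does not depend on $x$. It can be placed in the shared seed, and the client then sends only $\lfloor U/s\rfloor$. Theorem 1(1) is therefore attained with a report length that depends only on $\epsilon$.

## 5 Limits of Distribution Estimation

We now prove the lower bounds. We find a set of inputs on which every nearly optimal mechanism behaves like an interval query. We then hide a multiscale perturbation of the distribution in that set.

**A least favorable prior.** The multipliers of program (4) define a prior. The essential point is that part of this prior has a density.

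**Lemma 4.** *There are a measure $\mu$ on $(-1,1)$, numbers $p_+,p_-,\beta\ge0$ with $|\mu|+p_++p_-=1$, and a $1$-Lipschitz function $r:\mathcal X\to[0,\infty)$ with the following properties. Put*
$$
e_\pm(y)=p_\pm(y\mp1)^2-\beta(\pm y-1),\qquad\varphi(y)=\int\psi\big((y-x)^2-r(x)^2\big)\,\mu(dx).
$$
*For all $\nu$ and all $Q_\pm\in\mathcal K(\nu)$,*
$$
\int m_\nu\,d\mu+\sum_\pm\int e_\pm\,dQ_\pm\ge V^*, \tag{8}
$$
$$
\int r^2\,d\mu+\int\varphi\,d\nu+\sum_\pm\int e_\pm\,dQ_\pm\ge V^*. \tag{9}
$$
*Moreover, there are $a>0$ and a Borel set $A\subset(-1,1)$ with $|A|>0$ on which $r\ge a$ and $\mu$ has density at least $a$.*

*Proof.* See Appendix B.5. ∎

We fix these objects, which depend only on $\epsilon$. Let $\bar\mu$ be $\mu$ together with atoms of mass $p_\pm$ at $\pm1$.

**Rigidity.** For an $\epsilon$-LDP mechanism with a square-integrable decoder, possibly biased, define the *gap*
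$$
\Gamma(Q,y)=\int\mathbb E_x(y-x)^2\,\bar\mu(dx)-\beta\,(\mathbb E_1y-\mathbb E_{-1}y-2)-V^*. \tag{10}
$$
By (8), the gap is nonnegative. It is at most $\delta$ for an unbiased mechanism with variance at most $V^*+\delta$.

**Lemma 5.** *For each output $z$ there is an interval $I_z$ such that $w_z^\circ=1+(\lambda-1)\mathbb 1_{I_z}$ satisfies*
$$
\int\Big(\int_A|w_z-w^\circ_z|\,dx\Big)^2\nu(dz)\le\frac{25\lambda}{a^4}\,\Gamma(Q,y).
$$

*Proof.* See Appendix B.6. ∎

**A hard family.** Translation is continuous in $L^1$, so there is $d_0\in(0,1]$ with $|A\cap(A-d)|\ge|A|/2$ for all $d\le d_0$. Set
$$
d=d_0\sqrt{\delta_n},\qquad h=|A|d/16,\qquad\alpha=\delta_n/2 .
$$
Let $J\ge1$ be the least integer with $J4^J\ge n\delta_n^{3/2}$.

At most $4/d$ of the cells $[kd,(k+1)d)$ meet $\mathcal X$. Those in which $A\cap(A-d)$ has measure below $h$ account for measure at most $|A|/4$. So at least $|A|/(4d)$ cells contain measure at least $h$. Split these by the parity of $k$ and keep the larger class, which has $M\ge|A|/(8d)$ cells.

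In the $m$-th kept cell, choose $B_m\subset A\cap(A-d)$ with $|B_m|=h$. The sets $B_m$ and $B_m+d$ all lie in $A$ and in distinct cells. The union $B=\bigcup_mB_m$ has measure at least $|A|^2/128$.

For $x\in B_m$, let $\xi(x)=|B_m\cap(-1,x]|/h$. This is uniform on $[0,1]$ when $x$ is uniform on $B_m$. For $0\le j<J$ and $0\le k<2^j$, define a Haar function $H_{mjk}$ supported in $B_m$. It equals $1$ where $2^j\xi\in[k,k+\frac12)$, equals $-1$ where $2^j\xi\in[k+\frac12,k+1)$, and vanishes elsewhere.

Draw independent coefficients $\theta_{mjk}\in[-1,1]$ with density $\cos^2(\pi\theta/2)$, and put
$$
g_\theta(x)=\frac a2\sum_{m,j,k}2^{j-J}\theta_{mjk}\big(H_{mjk}(x)-H_{mjk}(x-d)\big). \tag{11}
$$
Then $|g_\theta|\le\frac a2\mathbb 1_A$ and $\int g_\theta=0$. The translated copy cancels the first moment of each term. This limits what an interactive protocol can gain for the mean by adapting to $\theta$.

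For $|b|\le\alpha/4$, let $P_{\theta,b}$ be $(1-\alpha)(\bar\mu+g_\theta\,dx)$ together with atoms of mass $\alpha/2\pm b$ at $\pm1$. This is a probability measure.

Given a protocol, let $Q^{i,\theta,b}_x$ be the law of the transcript when client $i$ holds $x$ and the other values are drawn from $P_{\theta,b}$. This is an $\epsilon$-LDP mechanism.

**Lemma 6.** *Under either hypothesis of Theorem 1(2), there are a value of $b$ and decoders $y_{i,\theta}$ such that*
$$
\mathbb E_\theta\,\frac1n\sum_{i=1}^n\Gamma(Q^{i,\theta,b},y_{i,\theta})\le C\delta_n .
$$

*Proof.* See Appendix B.7. ∎

**Information about one threshold.** Fix this $b$, and let $F_\theta$ be the distribution function of $P_{\theta,b}$. For $x\in B_m$, put $k_j=\lfloor2^j\xi(x)\rfloor$ and $\tau_j=\operatorname{dist}(2^j\xi(x),\mathbb Z)$. Integrating (11) gives, for almost every such $x$,
$$
F_\theta(x)=F_0(x)+(1-\alpha)\frac a2\,h2^{-J}\sum_{j<J}\theta_{mjk_j}\tau_j . \tag{12}
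$$
Let $\omega_j=1$ if $\tau_j>1/4$, and $\omega_j=-1$ otherwise. Define the directional derivative
$$
\partial^{(x)}=\sum_{j<J}\omega_j\,\frac{\partial}{\partial\theta_{mjk_j}}.
$$
The law of $Z$ is polynomial in $\theta$ and is dominated by its law at $\theta=0$. Hence $(\theta,Z)$ has a joint density $p$ that is $C^1$ in $\theta$ and vanishes on the boundary of the cube. Put $\mathcal I(x)=\mathbb E(\partial^{(x)}\log p)^2$.

**Lemma 7.** *The average of $\mathcal I(x)$ over $x\in B$ is at most $\pi^2J+Cn\delta_n^{3/2}4^{-J}$, and hence at most $CJ$.*

*Proof.* See Appendix B.8. ∎

**Proof of Theorem 1(2).** Fix an estimator $\hat F$ and a point $x\in B$. Let $E=\hat F(x)-F_\theta(x)$, take $t>2\mathbb E|E|$, and let $E^{(t)}$ be $E$ clipped to $[-t,t]$. By (12), $\partial^{(x)}F_\theta(x)$ does not depend on $\theta$. Integration by parts gives
$$
\mathbb E\big[E^{(t)}\,\partial^{(x)}\log p\big]=\partial^{(x)}F_\theta(x)\cdot\Pr[|E|<t].
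$$
The probability is at least $1/2$, and the left side is at most $t\sqrt{\mathcal I(x)}$ in absolute value. Therefore
$$
\mathbb E|\hat F(x)-F_\theta(x)|\ge\frac{|\partial^{(x)}F_\theta(x)|}{4\sqrt{\mathcal I(x)}}. \tag{13}
$$

For $x$ uniform on $B$, each $\tau_j$ is uniform on $[0,\frac12]$. So $\sum_j\omega_j\tau_j$ has mean $J/8$ and never exceeds $J/2$. It is thus at least $J/16$ on a fraction at least $1/8$ of $B$. By Lemma 7 and Markov's inequality, $\mathcal I(x)\le CJ$ outside a fraction $1/16$ of $B$.

On the remaining set, whose measure is at least $c$, (12) and (13) give expected error at least $ch2^{-J}\sqrt J$. Minimality of $J$ gives $J4^J\le8n\delta_n^{3/2}$, and its definition gives $J\ge c\log(2+n\delta_n^{3/2})$. Integrating over $x$, the distribution risk is at least
$$
\frac{c\sqrt{\delta_n}\,J}{\sqrt{J4^J}}\ge c\rho(n,\delta).\qquad∎
$$

**Lower bounds in Theorem 1(3).** The output laws at $N+1$ equally spaced inputs are linearly dependent, and the coefficients of a dependence sum to zero. Normalizing its positive and negative parts gives two input distributions with the same report law. Their supports are disjoint subsets of the grid, so their distance is at least $2/N$. The distribution risk is thus at least $1/N$, and part (2) supplies the other term.

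For the last assertion, take an unbiased $N$-output mechanism with variance at most $V^*+\delta$. The function $x^\circ(x)=\sum_z\nu(z)y(z)w_z^\circ(x)$ has at most $2N+1$ steps, while $x=\sum_z\nu(z)y(z)w_z(x)$. A step on an interval $I$ contributes at least $|A\cap I|^2/4$ to $\int_A|x-x^\circ|$. Since $\int y^2d\nu\le V^*+1$, Cauchy–Schwarz and Lemma 5 give
$$
\frac{|A|^2}{4(2N+1)}\le\int_A|x-x^\circ(x)|\,dx\le C\sqrt\delta .
$$
Hence $N\sqrt\delta\ge c$. ∎

**PM and SW.** Lemma 7 uses the gap only to bound the distance from interval patterns. That distance is zero for PM and SW, so the same proof bounds their distribution risk below by $cn^{-1/3}$ for every reconstruction method. This agrees with the theory of uniform deconvolution [14]. Duchi's mechanism with block dithering is therefore polynomially more accurate for the distribution than either of them.

## 6 Conclusion

A single private report cannot be optimal for both the mean and the distribution. Theorem 1 gives the cost of serving both tasks in terms of $n$, $\delta$ and $N$. Near-optimal variance forces the outputs to behave like interval queries, up to an error of order $\sqrt\delta$. Block dithering turns that remaining freedom into information about the distribution.

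The results are theoretical, and the constants are not explicit in $\epsilon$. For biased mean estimators, we have determined the trade-off only when $\delta\ge n^{-1/3}$. The sharp dependence on $\epsilon$ and the remaining range for biased estimators are left open.

## References

[1] I. Baek and Y. D. Chung. N-output mechanism: Estimating statistical information from numerical data under local differential privacy. arXiv:2510.11116, October 2025 version.

[2] I. Baek, M. Kim, and Y. D. Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116, 2026 version.

[3] H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[4] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[5] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 2006.

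[6] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[7] K. Chaudhuri, C. Guo, and M. Rabbat. Privacy-aware compression for federated data analysis. UAI, 2022.

[8] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[9] B. Ding, J. Kulkarni, and S. Yekhanin. Collecting telemetry data privately. NeurIPS, 2017.

[10] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[11] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[12] Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS, 2014.

[13] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

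[14] P. Groeneboom and G. Jongbloed. Density estimation in the uniform deconvolution model. *Statistica Neerlandica*, 2003.

[15] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[16] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[17] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[18] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[19] Z. Li, T. Wang, M. Lopuhaä-Zwakenberg, N. Li, and B. Škorić. Estimating numerical distributions under local differential privacy. SIGMOD, 2020.

[20] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[21] Y. Liu, Q. Hu, and L. Kong. Tuning-free estimation and inference of cumulative distribution function under local differential privacy. ICML, 2024.

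[22] D. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[23] H.-Y. Park, S.-M. Yoon, and S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[24] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE, 2019.

[25] P. Zhao et al. Consistent estimation of numerical distributions under local differential privacy by wavelet expansion. arXiv:2509.19661, 2025.

[26] Y. Zhao et al. Local differential privacy-based federated learning for Internet of Things. *IEEE Internet Things J.*, 2020.

## A Additional Preliminaries

We use three known results.

**Lagrange multipliers** [22, §8.3]. Consider minimizing a convex function $f$ over a convex set subject to $G\le0$, where $G$ is a convex map into a normed space with a positive cone. Suppose that the value is finite and that $-G$ is interior to the cone at some point. Then, for some positive continuous functional $\ell$, the infimum of $f+\ell(G)$ over the convex set equals that value.

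**Finite cubature** [5]. Given a positive measure and finitely many integrable functions, some finitely supported positive measure gives each function the same integral.

**Sparsification with linear constraints** [18, Theorem 1.2], extending [6]. Let $A_1,\dots,A_m$ be positive semidefinite $k\times k$ matrices with $\sum A_i\preceq I$. Let $\mathcal H\subset\mathbb R^m$ be a subspace of codimension $O(k)$. Then some $t\in\mathbb R_{\ge0}^m$ with $O(k)$ nonzero entries satisfies $t-\mathbf 1\in\mathcal H$ and $\|\sum(t_i-1)A_i\|_{\rm op}\le1/2$.

Duchi's mechanism reports $\pm\kappa$ with probabilities $(1\pm x/\kappa)/2$, where $\kappa=(\lambda+1)/(\lambda-1)$. It is unbiased and $\epsilon$-LDP, with variance $\kappa^2-x^2$.

## B Deferred Proofs

### B.1 Proof for Proposition 1

An unbiased mechanism with finite variance gives a feasible point of (4): push its envelope and $Q_{\pm1}$ forward under the decoder. So the value is at most $V^*$.

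Along a minimizing sequence the second moments are bounded. A subsequence therefore converges weakly, together with its masses and first moments. The relations $\nu\le Q_\pm\le\lambda\nu$ pass to the limit. Second moments are lower semicontinuous, and so is $m_\nu(x)$, by (3). Hence the minimum is attained.

Now take any feasible $(v,\nu,Q_\pm)$, and define $s$ and $q$ from $\nu$. Since $Q_+\ne Q_-$, we have $1/\lambda<|\nu|<1$, which means $0<s<|\nu|$. For $t>1$,
$$
m_\nu(t)\le\int(y-t)^2\,dQ_+\le v+(t-1)^2 .
$$
The symmetric bound holds for $t<-1$. Thus $m_\nu(t)\le v+\operatorname{dist}(t,\mathcal X)^2$ for all real $t$.

Let $Q^u$ be the law of $q(U)$ when the window in (5) starts at $u$. Its first two moments are continuous in $u$, and its mean is nondecreasing. The two extreme windows give the smallest and largest means in $\mathcal K(\nu)$, which are at most $-1$ and at least $1$.

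For $x\in(-1,1)$, let $u=u(x)$ be the least position with mean $x$. Then $0<u<|\nu|-s$. Put $t=(q(u)+q(u+s))/2$. The window holds the values nearest to $t$, so
$$
\operatorname{Var}(Q^u)+(t-x)^2=m_\nu(t)\le v+(t-x)^2 .
$$
Define $u(\pm1)$ by taking limits. We obtain an unbiased $\epsilon$-LDP mechanism with variance at most $v$, so $v\ge V^*$. Applying the construction to a minimizer completes the proof. ∎

### B.2 Proof for Proposition 2

Let $u_j=u(x_j)$ and $l_j=u_j-u_{j-1}$. On $(0,|\nu^*|)$ define
$$
S_j=\frac1{l_j}\sum_{k\ge1}\mathbb 1_{[u_{j-1},u_j)+ks},\qquad T_j=\frac{S_j-\int S_j}{\lambda-1}.
$$
For each $t$, exactly one integer $k$ puts $t+ks$ in $[u,u+s)$, and $k\ge1$ exactly when $t<u$. Hence
$$
\mathbb E_xT_j=\int_{u(x)}^{u(x)+s}S_j=\frac1{l_j}\int_{u_{j-1}}^{u_j}\mathbb 1[t<u(x)]\,dt,
$$
which gives (6). Fewer than $1/s$ terms of $S_j$ meet $(0,|\nu^*|)$. So $\int S_j^2\le s^{-2}/l_j$ and $\sigma_j^2\le C/l_j$.

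Unbiasedness gives
$$
\frac2M=(\lambda-1)\int_{u_{j-1}}^{u_j}\big(q(t+s)-q(t)\big)\,dt .
$$
By Cauchy–Schwarz and summation over $j$,
$$
\frac4{M^2}\sum_j\frac1{l_j}\le4(\lambda-1)^2\int q^2\le4(\lambda-1)^2V^* .
$$
Therefore $\sum\sigma_j^2\le CM^2$ and $\sum\sigma_j\le CM^{3/2}$. ∎

### B.3 Proof for Lemma 2

Fix $j$. For any input $x$, let $\xi$ be $(x-x_{j-1})/\Delta_j$ clipped to $[0,1]$, and let $k(\xi)=\max\{1,\lceil2^\ell\xi\rceil\}$. Whether or not $x$ lies in the $j$-th cell,
$$
\mathbb E[T_j\mid x,\text{seed}]=\mathbb 1[D_{k(\xi)}<\xi].
$$

Let $t\in(0,1)$ be an odd multiple of $2^{-J}$. The interval $(t,1]$ is a disjoint union of dyadic blocks, with at most one block on each level $1,\dots,J$. Put
$$
\phi(D)=\frac{\mathbb 1[D<t]}t-\frac{\mathbb 1[D\ge t]}{1-t}.
$$
For uniform $D$, this has mean zero and second moment $1/(t(1-t))$. Define a function $\eta_t$ of the seed as follows:

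- If $\ell=0$, then $\eta_t=(J+1)\mathbb 1[D_1\ge t]/(1-t)$.
- If $\ell\ge1$ and block $k$ of level $\ell$ occurs in the decomposition, then $\eta_t=(J+1)\phi(D_k)$.
- Otherwise $\eta_t=0$.

We compute $\mathbb E_x[\eta_tT_j]$ level by level. Level $0$ contributes $(\xi-t)_+/(1-t)$. A block not containing $\xi$ contributes zero, because its dither is independent of $D_{k(\xi)}$. If $\xi>t$, exactly one block of the decomposition contains $\xi$, and it contributes $\int_0^\xi\phi=(1-\xi)/(1-t)$. Hence
$$
\mathbb E_x[\eta_tT_j]=\mathbb 1[x>x_{j-1}+t\Delta_j],\qquad\mathbb E_x(\eta_tT_j)^2\le\frac{(J+1)^2\sigma_j^2}{t(1-t)}.
$$

The points $x_{j-1}+t\Delta_j$ are the midpoints of $2^{J-1}$ equal pieces of the cell. On each piece, estimate $F_P$ by one minus the average of $\eta_tT_j$ over the clients.

The integrated bias on a piece is at most its half-length times its $P$-mass. Summing gives the first term of (7). The function $(t(1-t))^{-1/2}$ is convex with integral $\pi$, so its midpoint sums are at most $\pi$. This gives the second term. Finally, clip and rearrange as in Section 4.5. ∎

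### B.4 Proof for Lemma 3

Regard each pattern as a vector $w_z\in[1,\lambda]^{K+1}$, and let $G=\int w_zw_z^\top d\nu$. By finite cubature, some finitely supported measure $\tilde\nu$ gives the same integrals as $\nu$ to $w$, $yw$, $y^2w$ and $ww^\top$.

Apply the sparsification theorem to the matrices $\tilde\nu(z)G^{-1/2}w_zw_z^\top G^{-1/2}$, with the inverse taken on the range of $G$. Impose the $3(K+1)$ linear constraints that preserve the integrals of $w$, $yw$ and $y^2w$. We obtain a measure $\nu'$ with $O(K)$ atoms and
$$
G':=\int ww^\top d\nu'\succeq G/2 .
$$
Then $Q'_x(z)=w_z(x)\nu'(z)$ is an $\epsilon$-LDP mechanism with the first property.

Let $b=\int Sw\,d\nu$ be the vector of means of $S$. For every vector $t$,
$$
(t^\top b)^2\le\sigma^2\,t^\top Gt\le2\sigma^2\int(t^\top w)^2\,d\nu' .
$$
By the Riesz representation theorem in $L^2(\nu')$, some $S'$ satisfies $\int S'w\,d\nu'=b$ and $\int S'^2d\nu'\le2\sigma^2$. Since $Q'_x\le\lambda\nu'$, the second property follows. ∎

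### B.5 Proof for Lemma 4

Let $Q_\pm^*$ be the laws of the decoded window mechanism at $\pm1$. The point $(V^*,\nu^*,Q^*_\pm)$ is optimal in (4).

**Multipliers.** The constraints of (4) take values in $C(\mathcal X)\times\mathbb R^4$. Duchi's mechanism with doubled outputs satisfies them strictly when $v$ is large. The multiplier theorem gives (8), initially with $\mu$ a measure on $\mathcal X$ and with two multipliers $\beta_\pm$. Since $v$ is free, $|\mu|+p_++p_-=1$.

Move any atoms of $\mu$ at $\pm1$ into $p_\pm$. This preserves (8), because $m_\nu(\pm1)\le\int(y\mp1)^2dQ_\pm$. At the optimum, the left side of (8) is at most $V^*$. So equality holds there, and $m_{\nu^*}=V^*$ holds $\mu$-almost everywhere.

Shift all decoded outputs of the window mechanism by $t$. Then (8) gives $V^*\le V^*+t^2+(\beta_--\beta_+)t$ for every real $t$. Hence $\beta_+=\beta_-=:\beta$.

**The radius.** Define
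$$
r(x)=\min\{t\ge0:\nu^*[x-t,x+t]\ge s\}.
$$
This function is $1$-Lipschitz. By minimality, at least one of the points $x\pm r(x)$ lies in the support of $\nu^*$.

The concave function $\gamma\mapsto f(\nu^*;x,\gamma)$ has right derivative $(\lambda-1)\big(s-\nu^*\{(y-x)^2\le\gamma\}\big)$. Its least maximizer is therefore $r(x)^2$.

Suppose that $x\in(-1,1)$ and $m_{\nu^*}(x)=V^*$. For any maximizer $\gamma$ and any $x'\in\mathcal X$,
$$
f(\nu^*;x',\gamma)\le m_{\nu^*}(x')\le V^*=f(\nu^*;x,\gamma).
$$
So $f(\nu^*;\cdot,\gamma)$ has a local maximum at $x$. For $\gamma=0$ this function is a strictly convex quadratic, which is impossible.

If the maximizer were not unique, choose $\gamma$ in the interior of the interval of maximizers. Then $\nu^*$ has no mass near $x\pm\sqrt\gamma$, and $f(\nu^*;\cdot,\gamma)$ is again a strictly convex quadratic near $x$. We conclude that, for $\mu$-almost every $x$, $r(x)>0$ and $r(x)^2$ is the unique maximizer.

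**Linearization.** Mix the optimal triple $(\nu^*,Q^*_\pm)$ with an arbitrary triple $(\nu,Q_\pm)$, giving the latter weight $t$. Write $\nu_t=(1-t)\nu^*+t\nu$. By concavity and uniqueness, the maximizers of $f(\nu_t;x,\cdot)$ tend to $r(x)^2$ as $t\downarrow0$. Hence, for $\mu$-almost every $x$,
$$
\frac{m_{\nu_t}(x)-m_{\nu^*}(x)}t\longrightarrow f(\nu;x,r(x)^2)-m_{\nu^*}(x).
$$
By convexity in $t$, the quotient lies between its limit and $m_\nu(x)-m_{\nu^*}(x)$. Both are bounded on $\mathcal X$, so we may integrate the limit. The left side of (8) is minimized at $t=0$, and nonnegativity of its right derivative is (9). Equality holds in (9) at the optimum.

**Absolute continuity.** Write $\nabla_t^2\phi(y)=\phi(y+t)+\phi(y-t)-2\phi(y)$ for $t>0$. For a Borel set $S$, apply (9) to the images of the optimal triple under the two maps $y\mapsto y\pm t\mathbb 1_S(y)$. Adding the two inequalities gives
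$$
\int_S\nabla_t^2\varphi\,d\nu^*+2t^2\sum_\pm p_\pm Q^*_\pm(S)\ge0 .
$$
Since $S$ is arbitrary and $\varphi$ is continuous, $\nabla_t^2\varphi\ge-2\lambda t^2(p_++p_-)$ on the support of $\nu^*$.

Put $\phi_{x'}(y)=((y-x')^2-r(x')^2)_+$. Using $\psi(v)=\lambda v-(\lambda-1)v_+$, the last inequality becomes
$$
\int\nabla_t^2\phi_{x'}(y)\,\mu(dx')\le\frac{2\lambda t^2}{\lambda-1}\qquad\text{for }y\in\operatorname{supp}\nu^* .
$$
The function $\phi_{x'}$ is convex, and its slope jumps by $2r(x')$ at each of $x'\pm r(x')$.

Given $x\in\mathcal X$, choose $y\in\{x\pm r(x)\}$ in the support of $\nu^*$. If $|x'-x|\le t/4$, one of these jumps lies within $t/2$ of $y$. Then $\nabla_t^2\phi_{x'}(y)\ge r(x')t$, and so
$$
\int_{|x'-x|\le t/4}r\,d\mu\le\frac{2\lambda t}{\lambda-1}.
$$
Thus $r\mu$ has a bounded density. As $r>0$ holds $\mu$-almost everywhere, $\mu$ is absolutely continuous.

**Nontriviality.** Suppose that $\mu=0$. Evaluating (8) at Duchi's mechanism gives $V^*\le\kappa^2-1$. Privacy gives $|Q_+^*-Q_-^*|\le(Q_+^*+Q_-^*)/\kappa$ as measures, so
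$$
2=\int y\,d(Q^*_+-Q^*_-)\le\frac1\kappa\int|y|\,d(Q^*_++Q^*_-)\le\frac2\kappa\sqrt{V^*+1}\le2 .
$$
Equality forces $|y|=\kappa$ for $\nu^*$-almost every $y$. The variance at $x=0$ is then $\kappa^2>V^*$, a contradiction.

So $\mu\ne0$. For small $a>0$, the set $A$ on which both $r$ and the density of $\mu$ are at least $a$ has positive measure. ∎

### B.6 Proof for Lemma 5

Put $\chi(y,x)=(y-x)^2-r(x)^2$. For an output $z$, a real number $y$ and a measurable $w:(-1,1)\to[1,\lambda]$, define
$$
\Psi_z(y,w)=\int w(x)\chi(y,x)\,\mu(dx)+\sum_\pm w_z(\pm1)\,e_\pm(y).
$$
This is a quadratic in $y$. Its leading coefficient lies in $[1,\lambda]$, and its other coefficients are uniformly bounded. Since $\int w_z(x)\,\nu(dz)=1$ for every $x$,
$$
\Gamma+V^*=\int r^2d\mu+\int\Psi_z(y(z),w_z)\,\nu(dz).
$$

For fixed $y$, the minimum over $w$ equals $\varphi(y)+\sum_\pm w_z(\pm1)e_\pm(y)$. It is attained at $w=1+(\lambda-1)\mathbb 1_{I(y)}$, where
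$$
I(y)=\{x:x-r(x)<y<x+r(x)\}.
$$
This set is an interval, because both functions $x\pm r(x)$ are nondecreasing. We take $I_z=I(y(z))$.

The infimum over $y$ may be taken over the rationals in a fixed bounded interval. We can therefore choose a bounded measurable decoder that attains $\inf_{y,w}\Psi_z$ within any given tolerance. Apply (9) to the images of $\nu$ and $Q_{\pm1}$ under this decoder, and let the tolerance tend to zero. It follows that
$$
\Gamma_z:=\Psi_z(y(z),w_z)-\inf_{y,w}\Psi_z\quad\text{satisfies}\quad\int\Gamma_z\,\nu(dz)\le\Gamma .
$$

Fix $z$ and write $y=y(z)$. We have $(w_z-w_z^\circ)\chi(y,\cdot)\ge0$ pointwise, so
$$
\int|\chi(y,x)|\,|w_z-w_z^\circ|\,d\mu\le\Gamma_z . \tag{14}
$$

For a measurable set $S$, let $w^S$ equal $w_z$ on $S$ and $w_z^\circ$ elsewhere. By the same sign property, $\Psi_z(y,w^S)\le\Psi_z(y,w_z)$. Hence the value at $y$ of the quadratic $\Psi_z(\cdot,w^S)$ is within $\Gamma_z$ of its minimum. Its derivative at $y$ is therefore at most $2\sqrt{\lambda\Gamma_z}$ in absolute value.

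Subtracting the derivatives for $S$ and for the empty set gives
$$
\Big|\int_S(y-x)(w_z-w_z^\circ)\,d\mu\Big|\le2\sqrt{\lambda\Gamma_z}.
$$
Take $S$ to be the set where the integrand is positive, and then the set where it is negative. This yields
$$
\int|y-x|\,|w_z-w_z^\circ|\,d\mu\le4\sqrt{\lambda\Gamma_z}.
$$
Also, (14) and Cauchy–Schwarz give $\int|\chi|^{1/2}|w_z-w_z^\circ|\,d\mu\le\sqrt{\lambda\Gamma_z}$. Since $r\le|y-x|+|\chi|^{1/2}$,
$$
a^2\int_A|w_z-w_z^\circ|\,dx\le\int r\,|w_z-w_z^\circ|\,d\mu\le5\sqrt{\lambda\Gamma_z}.
$$
Square this inequality and integrate over $z$. ∎

### B.7 Proof for Lemma 6

**Splitting the error among clients.** Fix $\theta$ and $b$, and draw $X_1,\dots,X_n$ independently from $P=P_{\theta,b}$. Define
$$
\zeta(x)=\beta\Big(\frac{\mathbb 1[x=1]}{P\{1\}}-\frac{\mathbb 1[x=-1]}{P\{-1\}}\Big),\qquad y_i=\mathbb E\big[X_i+\tfrac12\zeta(X_i)\mid Z\big].
$$
The function $\zeta$ is bounded and has mean zero. Write $\mathbb E_x$ for expectation under $Q_x^{i,\theta,b}$. Expanding a square gives
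$$
\begin{aligned}
L_i&:=\mathbb E\operatorname{Var}\big(X_i+\tfrac12\zeta(X_i)\mid Z\big)-\tfrac14\mathbb E\zeta^2\\
&=\mathbb E(y_i-X_i)^2-\beta(\mathbb E_1y_i-\mathbb E_{-1}y_i-2).
\end{aligned}
$$

Let $R=n\hat x-\sum_iX_i$, $\Lambda=\sum_i\zeta(X_i)$ and $\Phi(b)=\mathbb ER$. Differentiating the product measure in $b$ gives $\mathbb E[R\Lambda]=\beta\Phi'(b)$. The values are conditionally independent given $Z$, so
$$
\mathbb E(R-\Lambda/2)^2\ge\Phi(b)^2+\sum_i\mathbb E\operatorname{Var}\big(X_i+\tfrac12\zeta(X_i)\mid Z\big).
$$
Since $\mathbb E\Lambda^2=n\mathbb E\zeta^2$ and $\mathbb ER^2\le n(V^*+\delta)$,
$$
\sum_iL_i\le n(V^*+\delta)-\Phi(b)^2-\beta\Phi'(b).
$$

If $\hat x$ is unbiased, then $\Phi=0$, and we take $b=0$.

Otherwise, average over $b\in[-\alpha/4,\alpha/4]$ with density $\varpi$ proportional to $\cos^2(2\pi b/\alpha)$. Integration by parts gives
$$
-\int(\Phi^2+\beta\Phi')\varpi=\int(-\Phi^2\varpi+\beta\Phi\varpi')\le\frac{\beta^2}4\int\frac{\varpi'^2}{\varpi}=\frac{4\pi^2\beta^2}{\alpha^2}.
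$$
For $\delta\ge n^{-1/3}$, this is at most $Cn\delta$. Averaging over $\theta$ as well, we find in either case a single $b$ with
$$
\mathbb E_\theta\,\frac1n\sum_iL_i\le V^*+C\delta_n . \tag{15}
$$

**Comparing $L_i$ with the gap.** Fix $i$ and $\theta$, and let $\Gamma=\Gamma(Q^{i,\theta,b},y_i)$. Let $\nu$ be the image of the envelope under $y_i$. Put $\mathcal E(x)=\mathbb E_x(y_i-x)^2$ and $S=1+\int y^2d\nu$. Then
$$
\frac{S-3}2\le\mathcal E(x)\le2\lambda S,\qquad|\mathbb E_xy_i|\le\sqrt{\lambda S}.
$$
These bounds imply $S\le4L_i+C$. By (10) and the definition of $P$,
$$
L_i-V^*-\Gamma=\int\mathcal E\,d(P-\bar\mu)\ge(1-\alpha)\int\mathcal Eg_\theta\,dx-2\lambda\alpha S. \tag{16}
$$

We split $\mathcal E$ into $\mathcal E-m_\nu$ and $m_\nu$. The first part is nonnegative, and (8) gives $\int(\mathcal E-m_\nu)\,d\mu\le\Gamma$. As $|g_\theta|\,dx\le\mu/2$,
$$
\int(\mathcal E-m_\nu)g_\theta\,dx\ge-\Gamma/2 .
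$$

For the second part, consider the pair of cells containing $B_m$ and $B_m+d$. On this pair, $g_\theta$ has zero integral and zero first moment, and different pairs are disjoint. Hence $g_\theta=G''$ for a function $G$ supported in $\mathcal X$ with $|G|\le Cd^2$.

The function $m_\nu(x)-x^2$ is concave, and by (3) its slopes are at most $2\sqrt{\lambda S}$ in absolute value. So the measure $m_\nu''$ has total variation at most $CS$ on $\mathcal X$. Integrating by parts twice gives $|\int m_\nu g_\theta|\le CSd^2$.

Substitute both bounds in (16). Since $\alpha$ and $d^2$ are at most $\delta_n$,
$$
\Gamma/2\le L_i-V^*+C\delta_n(4L_i+C).
$$
Average over $i$ and $\theta$ and apply (15). ∎

### B.8 Proof for Lemma 7

Each coordinate of the prior has Fisher information $\pi^2$. The prior therefore contributes $\pi^2J$ to $\mathcal I(x)$, and its score is uncorrelated with the score of the data.

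Fix $\theta$, and let $v$ be the derivative of $\partial^{(x)}P_{\theta,b}$ with respect to $P_{\theta,b}$. It is bounded and has mean zero. The score of the data is $\sum_i\mathbb E[v(X_i)\mid Z]$. For $i\ne l$, conditional independence gives
$$
\mathbb E\big[\mathbb E[v(X_i)\mid Z]\,\mathbb E[v(X_l)\mid Z]\big]=\mathbb E[v(X_i)v(X_l)]=0 .
$$
Write $Q^{i,\theta,b}$ in the form (1), and let $\langle\cdot,\cdot\rangle$ be the Lebesgue inner product. Since $\int w_z\,dP_{\theta,b}\ge1$,
$$
\mathbb E\big(\mathbb E[v(X_i)\mid Z]\big)^2\le\int\langle w_z,\partial^{(x)}g_\theta\rangle^2\,\nu(dz). \tag{17}
$$

Fix $z$ and put $t_{mjk}=\langle w_z,H_{mjk}-H_{mjk}(\cdot-d)\rangle$. For $x\in B_m$,
$$
\langle w_z,\partial^{(x)}g_\theta\rangle=\frac a2\sum_{j<J}2^{j-J}\omega_j\,t_{mjk_j}.
$$
The sign $\omega_j$ equals $1$ exactly when binary digits $j+1$ and $j+2$ of $\xi(x)$ differ, up to a null set. It is thus a fair sign given the first $j+1$ digits. Those digits determine $k_j$ and all earlier terms of the sum. The terms are therefore orthogonal when $x$ is uniform on $B_m$, and
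$$
\frac1{|B|}\int_B\langle w_z,\partial^{(x)}g_\theta\rangle^2dx=\frac{a^2h}{4M}\,4^{-J}\sum_{m,j,k}\frac{t_{mjk}^2}{h2^{-j}}. \tag{18}
$$

The functions $H_{mjk}$ and their translates are mutually orthogonal, are supported in $A$, and have squared norms $h2^{-j}$. Split $w_z=w_z^\circ+(w_z-w_z^\circ)$ as in Lemma 5.

On level $j$, only the functions whose supports are cut by an endpoint of $I_z$ have a nonzero inner product with $w_z^\circ$. There are at most two of them, and each inner product is at most $\lambda h2^{-j}$ in absolute value. For $w_z-w_z^\circ$ we use Bessel's inequality. Together these give
$$
\sum_{m,j,k}\frac{t_{mjk}^2}{h2^{-j}}\le C\Big(h+\int_A|w_z-w_z^\circ|\,dx\Big).
$$

Integrate over $z$, sum over $i$ and average over $\theta$. By Lemmas 5 and 6 and Jensen's inequality, the right side totals at most $Cn\sqrt{\delta_n}$. Finally, $h/M\le C\delta_n$. So (17) and (18) bound the average contribution of the data by $Cn\delta_n^{3/2}4^{-J}$, which is at most $CJ$ by the choice of $J$. ∎
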